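\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}_0}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}

\title{Rate-Optimal Resampling for Difference-in-Differences\\ with Any Number of Treated Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling control residuals is known to give valid confidence bands in staggered Difference-in-Differences (DID) designs when the number of treated units is fixed and errors differ across units only in scale. We remove both restrictions. A modified resampling scheme is consistent however the number of treated units and the aggregation weights vary with the number $N_0$ of controls. In the scale model, under moment and smoothness conditions, it estimates the distribution of the DID estimator with error $O(N_0^{-1/2})$, and the constant depends neither on the number of treated units nor on the weights. Without the scale model, it attains a nonparametric rate with the same uniformity. Both rates are minimax optimal.
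\end{abstract}

\section{Introduction}

When few units are treated, the error of a Difference-in-Differences (DID) estimator is dominated by the shocks of those units, and it need not be close to normal. \citet{CT} learn the distribution of these shocks from the controls, and \citet{FP} correct for heteroskedasticity. \citet{AF} carry this approach over to staggered adoption and uniform confidence bands. Their main result (Proposition 2 and Corollary 1) is that the resampling distribution is consistent and the bands have correct asymptotic coverage. It holds the number $N_1$ of treated units fixed as the number $N_0$ of controls grows, requires errors to be identically distributed after a parametric rescaling, and gives no rate.

Related work, surveyed by \citet{AFW}, relaxes other aspects of the problem. \citet{AF26} allow spatial correlation, keeping $N_1$ fixed and keeping the scale model. \citet{Hagemann} allows unknown heteroskedasticity with one treated cluster and approximately normal cluster estimates. \citet{LX} obtain finite-sample conformal guarantees when prediction errors are exchangeable across units. With many treated units one can use a normal approximation, as in \citet{CS}. Yet a single event-study plot may rest on fifty treated units at short horizons, ten at intermediate ones, and one at the longest. Such a plot calls for an approximation whose accuracy does not depend on these numbers.

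In this note, we provide one. We modify the algorithm of \citet{AF} and prove three results. (i) It is consistent for arbitrary sequences of $N_1$ and of aggregation weights, and it does not need the scale model. (ii) Under moment and smoothness conditions, its error satisfies a finite-sample bound with a constant free of $N_1$ and of the weights. The bound is $O(N_0^{-1/2})$ in the scale model. It is $O(N_0^{-\beta/(2\beta+m)})$ if the error distribution is only known to be $\beta$-H\"older in $m$ covariates. (iii) No estimator improves on either rate. Coverage guarantees for uniform bands follow. As far as we know, (ii) is new even with iid errors and equal weights. In that case, a $U$-statistic bound of order $(N_1/N_0)^{1/2}$ and a Berry--Esseen bound of order $N_1^{-1/2}$ both give only $N_0^{-1/4}$ when $N_1\asymp N_0^{1/2}$.

The ingredients of the algorithm are familiar: recentered residuals \citep{Freedman}, local resampling \citep{Shi}, and separate draws for the new shocks and for estimation error \citep{Stine}. Our proof of (i) adapts the Mallows-distance argument of \citet{BF81,BF83}. The main contribution is (ii). It rests on an inequality showing that errors in the distributions of centered summands do not accumulate in a matrix-weighted sum (Lemma \ref{lem:conv}). The closest such inequality we know is due to \citet{Gordienko}. It covers unweighted iid sums, and its bound involves the total variation distance between summands, which does not vanish for an empirical distribution.

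\section{Setting}

We adopt the framework of \citet{AF}. Units $j=1,\dots,N_1$ are treated in all periods after $t_j^*\in\{1,\dots,T-1\}$. The $N_0$ units in $\cN=\{N_1+1,\dots,N\}$ are never treated, and for them $t_i^*=\infty$. Outcomes are
\begin{equation}\label{eq:model}
y_{i,t}=\theta_i+\gamma_t+\alpha_{i,t}\one\{t>t_i^*\}+\eta_{i,t},\qquad t=1,\dots,T.
\end{equation}
Adoption dates, treatment effects $\alpha_{i,t}$ and observed characteristics $Z_i$ are nonrandom, and the fixed effects $\theta_i,\gamma_t$ are unrestricted. Let $Y_i$, $\eta_i$ and $\alpha_i$ stack $y_{i,t}$, $\eta_{i,t}$ and $\alpha_{i,t}\one\{t>t_i^*\}$ over time.

\begin{assumption}[Sampling]\label{a:samp}
We observe $(Y_i,Z_i)_{i\le N}$, model \eqref{eq:model} holds, and the vectors $\eta_i$ are independent and square integrable.
\end{assumption}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\preceq$ is the semidefinite order.

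\section{Estimator}

For each treated unit $j$, a $K_j\times T$ matrix $A_j$ forms before--after contrasts and a $K\times K_j$ matrix $B_j$ weights them. With $\bar Y$ the average of $Y_i$ over $\cN$, the target and its estimator are
\[
\bar\alpha=\sum_{j=1}^{N_1}B_jA_j\alpha_j,\qquad
\widehat{\bar\alpha}=\sum_{j=1}^{N_1}B_jA_j(Y_j-\bar Y).
\]
The weights $B_j$ are nonrandom and otherwise arbitrary. We drop any coordinate whose row is zero in every $B_j$.\footnote{\citet{AF} state their assumptions for the product $B_jA_j$. To recover that formulation, take as $A_j$ the nonzero rows of their product, and as $B_j$ the matrix that reinserts the zero rows.}

\begin{assumption}[Parallel trends]\label{a:pt}
For each $j\le N_1$, the rows of $A_j$ sum to zero, and $A_j\E[\eta_i]$ is the same for all $i\in\{j\}\cup\cN$.
\end{assumption}

\begin{example}
In an event study, row $s$ of $A_j$ contrasts period $t_j^*+s$ with period $t_j^*$. The entry $(s,s)$ of $B_j$ is $1/n_s$, where $n_s$ counts the treated units observed at horizon $s$, and its other entries are zero. We allow some $n_s$ to equal one while others exceed $N_0$.
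\end{example}

Put $W_{ij}=A_j(\eta_i-\E[\eta_i])$ and, for $i\in\cN$, $U_i=\sum_jB_jW_{ij}$. Under Assumptions \ref{a:samp} and \ref{a:pt}, the estimation error is the difference of two independent centered terms:
\begin{equation}\label{eq:dec}
e:=\widehat{\bar\alpha}-\bar\alpha=S-M,\qquad
S=\sum_{j=1}^{N_1}B_jW_{jj},\qquad M=\frac1{N_0}\sum_{i\in\cN}U_i .
\end{equation}
We write $\sigma_s^2=\V[e_s]$ and $\Omega=\V[M]$. With $N_1$ fixed, $M$ vanishes asymptotically. With many similarly weighted treated units, $S$ is nearly normal. We will use neither simplification.

\section{Inference method}

Let $H_{ij}=H_j(Z_i;\delta_j)$ be nonrandom $K_j\times K_j$ scale matrices, and let $\widehat H_{ij}$ be invertible estimates of them computed from the control residuals. The choice $H_{ij}=\widehat H_{ij}=I$ is allowed. Define $\xi_{ij}=H_{ij}^{-1}W_{ij}$. By the \emph{scale model} we mean the restriction, imposed in Assumption 3 of \citet{AF}, that the distribution of $\xi_{ij}$ does not depend on $i$. We do not impose it.

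\begin{assumption}[Bounds]\label{a:bd}
There is $L\ge1$ such that $K$, $K_j$, $\|H_{ij}\|$, $\|H_{ij}^{-1}\|$ and $\E|\xi_{ij}|^2$ are at most $L$, and $\V[\xi_{jj}]\succeq L^{-1}I$, for all $j\le N_1$ and $i\in\{j\}\cup\cN$.
\end{assumption}

Give each treated unit a nonrandom donor pool $\mathcal I_j\subseteq\cN$, such as all controls or those with $Z_i$ nearest to $Z_j$. The procedure is as follows.

\begin{enumerate}
\item For $i\in\cN$ and $j\le N_1$, compute the residuals $\widehat W_{ij}=A_j(Y_i-\bar Y)$, the aggregates $\widehat U_i=\sum_jB_j\widehat W_{ij}$, and the scale estimates.
\item For $i\in\mathcal I_j$, let $\widehat\xi_{ij}=\widehat H_{ij}^{-1}\widehat W_{ij}$. Subtract from $\widehat\xi_{ij}$ its average over $\mathcal I_j$ to obtain $\widetilde\xi_{ij}$.
\item Independently draw $i_j^*$ uniformly from $\mathcal I_j$ for each $j\le N_1$, and $g_i\sim N(0,1)$ for each $i\in\cN$. Set
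\[
e^*=S^*-M^*,\qquad S^*=\sum_{j=1}^{N_1}B_j\widehat H_{jj}\widetilde\xi_{i_j^*j},\qquad
M^*=\frac1{N_0}\sum_{i\in\cN}g_i\widehat U_i .
\]
\end{enumerate}
The pools, the recentering and the term $M^*$ are the three changes relative to \citet{AF}. Let $\Pp_*$ denote probability given the data. We measure accuracy by
\[
\Delta=\sup_R\big|\Pp_*[e^*\in R]-\Pp[e\in R]\big|,
\]
where $R$ ranges over closed, possibly unbounded, rectangles in $\R^K$. In particular, $\Delta$ bounds the uniform distance between the distribution functions. Let $k=\min_j|\mathcal I_j|$, let $P_j$ be the distribution of $\xi_{jj}$, and let $\bar P_j$ be the average of the distributions of $\xi_{ij}$ over $i\in\mathcal I_j$. In the scale model, $\bar P_j=P_j$ for any pool.

In the first proposition, every feature of the design may vary with $N_0$.

\begin{proposition}\label{p:cons}
Let $N_0\to\infty$, with Assumptions \ref{a:samp}--\ref{a:bd} holding for a fixed $L$. Suppose that:
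\begin{enumerate}
\item[(a)] the variables $|\xi_{ij}|^2$ are uniformly integrable over $i,j,N_0$, and $\Pp[|a'\xi_{jj}-c|\le t]\to0$ as $t\downarrow0$, uniformly over unit vectors $a$, $c\in\R$, $j$ and $N_0$;
\item[(b)] $k\to\infty$, $\max_j\max_{i\in\{j\}\cup\mathcal I_j}\|\widehat H_{ij}-H_{ij}\|\to_p0$, and the Prokhorov distance between $\bar P_j$ and $P_j$ tends to zero uniformly in $j$;
\item[(c)] either $N_1/N_0\to0$, or, for every $\epsilon>0$,
\[
\max_{s\le K}\ \frac1{N_0^2\sigma_s^2}\sum_{i\in\cN}\E\big[U_{i,s}^2\one\{|U_{i,s}|>\epsilon N_0\sigma_s\}\big]\to0 .
\]
\end{enumerate}
Then $\Delta\to_p0$ and $\max_s|\widehat\sigma_s/\sigma_s-1|\to_p0$, where $\widehat\sigma_s^2=\V_*[e_s^*]$.
\end{proposition}
\begin{proof}See Appendix \ref{app:cons}.\end{proof}

The Lindeberg condition in (c) does not restrict $N_1$. For instance, it holds for all weights if $T$ is fixed and the control errors are iid from a fixed distribution.

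\begin{remark}
Fix $N_1$, use all controls as donors, and impose the scale model. Then $M$, $M^*$ and the recentering are negligible, and we recover Proposition 2 of \citet{AF}. The second half of (a) serves only to make the limiting distribution function continuous, which their proof also uses.

When $N_1$ grows, their algorithm does need modifying. Take scalar iid standard normal $W_{ij}$, $B_j=1/N_1$, $\widehat H_{ij}=1$ and $N_1/N_0\to\lambda$, with a common adoption date. Their draw is $S^*$, and $\sqrt{N_1}S^*$ is asymptotically $N(0,1)$, while $\sqrt{N_1}e\sim N(0,1+N_1/N_0)$. A nominal 95\% interval has limiting coverage $2\Phi(1.96/\sqrt{1+\lambda})-1$, which is 83\% at $\lambda=1$.
\end{remark}

For a rate, we add moment and smoothness conditions. Fix $p\ge2$.

\begin{assumption}[Moments and smoothness]\label{a:sm}
For all $j\le N_1$ and $i\in\{j\}\cup\cN$:
\begin{enumerate}
\item[(a)] $\E|\xi_{ij}|^{4p}\le L$;
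\item[(b)] $P_j$ has a weakly differentiable density $f_j$ with Fisher information $\int|\nabla f_j|^2/f_j\le L$;
\item[(c)] $N_0^{-1}\sum_{l\in\cN}\E|a'U_l|^{2p}\le L\big(N_0^{-1}\sum_{l\in\cN}\E|a'U_l|^2\big)^p$ for all $a\in\R^K$.
\end{enumerate}
\end{assumption}

Fisher information is finite for normal, Laplace, logistic and Student errors, and for any error with an independent nonsingular normal component. Since $U_i$ is a common linear function of $\eta_i-\E[\eta_i]$, part (c) holds for all weights once the centered $\eta_i$ satisfy the same inequality. Define the donor mismatch and the scale estimation error by
\[
b=\max_j\int(1+|x|)^3\,d|\bar P_j-P_j|,\qquad
\rho=\min\Big\{1,\ \max_j\max_{i\in\{j\}\cup\mathcal I_j}\|\widehat H_{ij}-H_{ij}\|\Big\}.
\]
The next proposition is our main result.

\begin{proposition}\label{p:rate}
Under Assumptions \ref{a:samp}--\ref{a:sm}, for all $N_0$, all $N_1$ and all weights $B_1,\dots,B_{N_1}$,
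\[
\|\Delta\|_p\le C\,r_N,\qquad r_N:=k^{-1/2}+b+\|\rho\|_p .
\]
Here $C\le cL^c$ for a constant $c$ that depends only on $p$.
\end{proposition}
\begin{proof}See Appendices \ref{app:conv} and \ref{app:rate}.\end{proof}

\begin{example}[Scale model]\label{ex:scale}
Take $\mathcal I_j=\cN$, so that $k=N_0$ and $b=0$. If $\|\rho\|_p=O(N_0^{-1/2})$, as Appendix \ref{app:ls} verifies for the leading variance model, then $\|\Delta\|_p=O(N_0^{-1/2})$ uniformly in $N_1$ and in the weights.
\end{example}

\begin{example}[No scale model]\label{ex:np}
Take $H_{ij}=\widehat H_{ij}=I$. Suppose that $W_{ij}$ has distribution $P_{j,Z_i}$, with $Z_i\in\R^m$, and that for some $\beta\in(0,1]$,
\begin{equation}\label{eq:holder}
\int(1+|x|)^3\,d|P_{j,z}-P_{j,z'}|\le L|z-z'|^\beta .
\end{equation}
Let $\mathcal I_j$ consist of the $k=\lceil N_0^{2\beta/(2\beta+m)}\rceil$ controls nearest to $Z_j$, and suppose they lie within distance $L(k/N_0)^{1/m}$ of it. Then $\rho=0$ and $b\le L^2(k/N_0)^{\beta/m}$. Hence $\|\Delta\|_p=O(N_0^{-\beta/(2\beta+m)})$, with the same uniformity. Appendix \ref{app:shape} shows that aggregate data can satisfy \eqref{eq:holder} while violating the scale model.
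\end{example}

To see that these rates are optimal, consider a Gaussian submodel. Let $T=2$, $A_j=(-1,1)$, $B_j=1/N_1$, $\theta_i=\gamma_t=\eta_{i,1}=0$ and $\eta_{i,2}\sim N(0,v(Z_i))$. For a class $\mathcal V$ of variance functions, define
\[
\mathcal R(\mathcal V)=\inf_{\widetilde F}\ \sup_{v\in\mathcal V,\ (\alpha_{j,2})\in\R^{N_1}}\E\sup_{x\in\R}\big|\widetilde F(x)-\Pp[e\le x]\big|,
\]
where $\widetilde F$ ranges over all estimators based on the full sample.

\begin{proposition}\label{p:low}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal V$ consists of the constants in $[1,2]$, then $\mathcal R(\mathcal V)\ge cN_0^{-1/2}$ for all $N_0$ and $N_1$.
\item[(ii)] Let the $N_0=g^m$ controls lie on the grid $\{1/g,\dots,1\}^m$, let $Z_j=0$ for all treated units, and let $N_1\le N_0$. If $\mathcal V$ consists of all $v:[0,1]^m\to[1,2]$ with $|v(z)-v(z')|\le|z-z'|^\beta$, then $\mathcal R(\mathcal V)\ge cN_0^{-\beta/(2\beta+m)}$.
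\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

These two submodels fall under Examples \ref{ex:scale} and \ref{ex:np}, with $L$ depending only on $p$ and $m$. The upper and lower bounds therefore match.

Finally, given positive normalizers $\widehat\iota_s$, let $\widehat q$ be the $1-\tau$ quantile of $\max_s|e_s^*|/\widehat\iota_s$ under $\Pp_*$. The uniform confidence band is
\[
\mathcal C=\prod_{s=1}^K\big[\widehat{\bar\alpha}_s-\widehat\iota_s\widehat q,\ \widehat{\bar\alpha}_s+\widehat\iota_s\widehat q\,\big].
\]
The constant-width band sets $\widehat\iota_s=1$. The studentized band sets $\widehat\iota_s=\widehat\sigma_s$, or $1$ if $\widehat\sigma_s=0$.

\begin{corollary}\label{c:band}
(i) Under the conditions of Proposition \ref{p:cons}, $\Pp[\bar\alpha\in\mathcal C]\to1-\tau$ whenever $\max_s|\widehat\iota_s/\iota_s-1|\to_p0$ for some nonrandom $\iota_s>0$, which may vary with $N_0$.

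(ii) Under the conditions of Proposition \ref{p:rate}, the constant-width and studentized bands satisfy
\[
\big|\Pp[\bar\alpha\in\mathcal C]-(1-\tau)\big|\le C\min\Big\{r_N^{p/(p+1)},\ r_N+\sqrt{N_1/N_0}\Big\}
\]
for every $\tau\in(0,1)$, with $C$ of the same form as in that proposition.
\end{corollary}
\begin{proof}See Appendix \ref{app:band}.\end{proof}

\begin{remark}
In Example \ref{ex:scale}, the coverage error is $O(N_0^{-1/2})$ for bounded $N_1$. If Assumption \ref{a:sm} and the bound on $\rho$ hold for every $p$, it is $O(N_0^{-1/2+\epsilon})$ for every $\epsilon>0$, uniformly in $N_1$. Our optimality claim concerns estimation of the distribution; we do not claim that these coverage rates are optimal.
\end{remark}

\begin{remark}
Computing $\widehat q$ from $n_*$ simulated draws adds $n_*^{-1/2}$ to $r_N$, by \eqref{eq:vc} applied to rectangles. Also, because $C$ is polynomial in $L$, the bounds remain informative when $L$, and with it the number of horizons $K$, grows as a sufficiently small power of $N_0$.
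\end{remark}

\appendix
\section{Models for the examples}

Suppose outcomes are group averages and $Z_i$ is a group's relative size, which lies in a compact subset of $(0,\infty)$. Keep $T$ fixed and $\|A_j\|$ bounded.

\subsection{Estimating the scale}\label{app:ls}
Following \citet{FP} and \citet{AF}, let $\V[\eta_i]=\Lambda_0+\Lambda_1/Z_i$ and $H_{ij}=\V[W_{ij}]^{1/2}$. Suppose the $\eta_i$ have a common mean and bounded central moments of order $2p$, and that the sample variance of $1/Z_i$ over $\cN$ is bounded away from zero.

Let $\Pi$ be the matrix that removes time averages, so that $A_j\Pi=A_j$. Regress $\Pi(Y_i-\bar Y)(Y_i-\bar Y)'\Pi$ on $(1,1/Z_i)$ among the controls. The coefficients $\widehat\Lambda_0,\widehat\Lambda_1$ are averages with bounded weights. By \eqref{eq:mz}, they are within $O(N_0^{-1/2})$ of $\Pi\Lambda_0\Pi$ and $\Pi\Lambda_1\Pi$ in $L^p$. Set $\widehat H_{ij}=[A_j(\widehat\Lambda_0+\widehat\Lambda_1/Z_i)A_j']^{1/2}$ if the bracket is positive definite, and $\widehat H_{ij}=I$ otherwise. By Assumption \ref{a:bd} and \eqref{eq:sqrt}, $\rho$ is at most a constant times the error in the two coefficients. Thus $\|\rho\|_p=O(N_0^{-1/2})$, whatever $N_1$ is.

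\subsection{Heterogeneity in shape}\label{app:shape}
Now let $W_{ij}=\phi_{ij}+Z_i^{-1/2}\epsilon_{ij}$. The group shocks $\phi_{ij}$ are iid over $i$, with bounded moments of order $4p$. The sampling errors $\epsilon_{ij}\sim N(0,\Sigma_j)$ are independent of them, with eigenvalues of $\Sigma_j$ bounded above and away from zero.

If $\phi_{ij}$ is scalar and skewed, the skewness of $W_{ij}$ varies with $Z_i$, so the scale model fails. On the other hand, differentiating the normal density in $z$ shows that $N(0,\Sigma_j/z)$ satisfies \eqref{eq:holder} with $\beta=1$. Adding $\phi_{ij}$ preserves this property, since $1+|x+y|\le(1+|x|)(1+|y|)$. The normal component also gives Assumption \ref{a:sm}(b).

\section{Proofs of main results}

\subsection{Preliminaries}
Write $n=N_0$. The symbol $C$ denotes constants of size at most $cL^c$, with $c$ depending only on $p$. We use three standard inequalities.

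First, for independent centered vectors and $q\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:mz}
\E\Big|\frac1l\sum_{i=1}^lX_i\Big|^q\le c_q\,l^{-q/2}\,\frac1l\sum_{i=1}^l\E|X_i|^q .
\end{equation}
Second, for independent $X_i$, a function $g$, and a suitably measurable class $\mathcal A$ of sets with VC dimension at most $v\ge1$,
\begin{equation}\label{eq:vc}
\Big\|\sup_{A\in\mathcal A}\Big|\frac1l\sum_{i=1}^l\big\{(g\one_A)(X_i)-\E(g\one_A)(X_i)\big\}\Big|\Big\|_p\le c_p\sqrt{v/l}\,\max_i\|g(X_i)\|_p .
\end{equation}
See \citet[Theorems 2.6.4 and 2.14.1]{VW}; the symmetrization and chaining proof does not require identical distributions. Our classes have jointly Borel, finite-dimensional parametrizations, so measurability is not an issue. Third, for $\Sigma\succ0$ and $\widetilde\Sigma\succeq0$,
\begin{equation}\label{eq:sqrt}
\|\widetilde\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\widetilde\Sigma-\Sigma\|/\lambda_{\min}(\Sigma)^{1/2}.
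\end{equation}

Put $D_j=B_jH_{jj}$ and $V=\sum_jD_jD_j'$. Then $S=\sum_jD_j\xi_{jj}$ and $V\preceq L\,\V[S]$. By Cauchy--Schwarz, $\V[a'U_i]\le N_1\sum_j\V[a'B_jW_{ij}]\le CN_1a'Va$. Hence
\begin{equation}\label{eq:omega}
\Omega\preceq C(N_1/n)V .
\end{equation}
Given the data, $M^*\sim N(0,\widehat\Omega)$ independently of $S^*$, where $\widehat\Omega=n^{-2}\sum_iU_iU_i'-n^{-1}MM'$.

Let $x_{ij}=H_{jj}^{-1}\widehat H_{jj}\widetilde\xi_{ij}$. Let $Q_j$ and $\widehat P_j$ be the empirical distributions of $x_{ij}$ and of $\xi_{ij}$ over $i\in\mathcal I_j$. Each $Q_j$ is centered, and $S^*$ is obtained from $S$ by replacing each $P_j$ with $Q_j$. With $\bar W_j=n^{-1}\sum_{i\in\cN}W_{ij}$, define
\[
u_j=|\bar W_j|+\Big|\int x\,d\widehat P_j\Big|+\Big|\int|x|\,d(\widehat P_j-\bar P_j)\Big|,
\]
so that $\E u_j^2\le C/k$. On the event $\mathcal E=\{\rho\le1/(2L)\}$ we have $\|\widehat H_{ij}^{-1}\|\le2L$. Since $\widehat W_{ij}=H_{ij}\xi_{ij}-\bar W_j$, it follows that $|\widehat\xi_{ij}-\xi_{ij}|\le2L(\rho|\xi_{ij}|+u_j)$. Averaging shows that the pool mean of $\widehat\xi_{ij}$ has norm at most $C(\rho+u_j)$. As $\|H_{jj}^{-1}\widehat H_{jj}-I\|\le L\rho$, we conclude that
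\begin{equation}\label{eq:resid}
|x_{ij}-\xi_{ij}|\le C(\rho|\xi_{ij}|+\rho+u_j)\quad\text{on }\mathcal E .
\end{equation}

\subsection{Proof of Proposition \ref{p:cons}}\label{app:cons}
Rescale the coordinates so that $\sigma_s=1$. Then $\sum_j\|D_j\|^2\le\tr V\le C$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that $K$ is constant, $\Omega\to\Omega_\infty$, and $S\Rightarrow S_\infty$.

\emph{Treated term.} Let $d_2$ be the quadratic Wasserstein (Mallows) distance. Convergence in $d_2$ is weak convergence together with convergence of second moments. We claim that $\max_j\E d_2^2(\widehat P_j,P_j)\to0$.

Take any sequence $j=j(n)$. By (a), along a subsequence $K_j$ is constant and $P_j\to P$ in $d_2$ for some $P$. By (a) and (b), also $\bar P_j\to P$ in $d_2$. The weak law for uniformly integrable arrays gives $\int g\,d\widehat P_j\to_p\int g\,dP$ for bounded continuous $g$ and for $g(x)=|x|^2$. Thus $d_2^2(\widehat P_j,P_j)\to_p0$. This variable is bounded by the uniformly integrable quantity $2\int|x|^2d(\widehat P_j+P_j)$, which proves the claim.

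Couple $Q_j$ and $P_j$ optimally, independently over $j$. Both are centered, so cross terms vanish. By \eqref{eq:resid}, on $\mathcal E$ the squared $d_2$ distance between the distributions of $S^*$ and $S$ is at most
\[
\sum_j\|D_j\|^2d_2^2(Q_j,P_j)\le C\sum_j\|D_j\|^2\Big\{d_2^2(\widehat P_j,P_j)+u_j^2+\rho^2\int(1+|x|^2)\,d\widehat P_j\Big\}=o_p(1).
\]
Moreover, $\Pp[\mathcal E]\to1$.

\emph{Control term.} By \eqref{eq:omega}, the first alternative in (c) implies the second. The Lindeberg theorem gives $M\Rightarrow N(0,\Omega_\infty)$. Split $n^{-2}\sum_iU_iU_i'$ according to whether $|U_i|\le\epsilon n$. The entries of the first part have variance at most $K\epsilon^2$, and the second part tends to zero in $L^1$. Hence $\widehat\Omega-\Omega\to_p0$.

It follows that $\widehat\sigma_s\to_p1$ and that $e\Rightarrow e_\infty$, the sum of $S_\infty$ and an independent $N(0,\Omega_\infty)$ vector. Along a further subsequence, the conditional distribution of $e^*$ has the same limit almost surely.

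\emph{Continuity of the limit.} Fix $s$, and let $d_{js}'$ be row $s$ of $D_j$. If $\max_j|d_{js}|\to0$, uniform integrability gives the Lindeberg condition for $S_s$, and $e_{\infty,s}\sim N(0,1)$. Otherwise, $\max_j|d_{js}|$ is bounded away from zero along a subsequence. Conditioning on all units but a maximizing one, (a) gives $\sup_c\Pp[|e_s-c|\le t]\to0$ as $t\downarrow0$, uniformly along that subsequence. In both cases $e_{\infty,s}$ has no atoms. Weak convergence to a distribution with atomless marginals is uniform over rectangles, so $\Delta\to0$ almost surely along the subsequence. \qed

\subsection{A convolution inequality}\label{app:conv}
In this subsection, $X_j\sim P_j$ are independent centered vectors in $\R^{K_j}$. They satisfy $\E|X_j|^8\le L$, $\V[X_j]\succeq L^{-1}I$ and Assumption \ref{a:sm}(b). The $D_j$ are arbitrary $K\times K_j$ matrices, with $K,K_j\le L$. For a set $J$ of units, write $V_J=\sum_{j\in J}D_jD_j'$.

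In any dimension, let $\cP$ be the class of intersections of at most $2K$ closed half-spaces, including the whole space. It contains the rectangles of $\R^K$ and is closed under affine preimages. With $\nu$ a multi-index, define
\[
d(P,Q)=\max_{|\nu|\le3}\ \sup_{A\in\cP}\Big|\int_Ax^\nu\,d(P-Q)\Big| .
\]
For a unit vector $a$, let $\mathcal S(a,c,r)=\{x:|a'x-c|\le r(1+|x|)\}$. The first lemma controls $d$ under small displacements.

\begin{lemma}\label{lem:slab}
Let $0\le r\le1$.
\begin{enumerate}
\item[(a)] If $|\widetilde x-x|\le r(1+|x|)$, $|\nu|\le3$, and $A=\bigcap_l\{x:a_l'x\le c_l\}$ with unit vectors $a_l$, then
\[
|\widetilde x^\nu\one_A(\widetilde x)-x^\nu\one_A(x)|\le(1+|x|)^3\Big\{12r+\sum_l\one_{\mathcal S(a_l,c_l,r)}(x)\Big\}.
\]
\item[(b)] $\int_{\mathcal S(a,c,r)}(1+|x|)^3\,dP_j\le Cr$ for all $a$ and $c$.
\end{enumerate}
In particular, if $\|G-I\|\le r$, the distribution of $GX_j$ is within $Cr$ of $P_j$ in the distance $d$.
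\end{lemma}
\begin{proof}
For (a), $|\widetilde x|\le2(1+|x|)$ gives $|\widetilde x^\nu-x^\nu|\le12r(1+|x|)^3$. The indicators differ only if the segment from $x$ to $\widetilde x$ meets a bounding hyperplane, and then $x$ lies in the corresponding set $\mathcal S$.

For (b), we may assume $r\le1/4$. On a line $\Lambda$ parallel to $a$, let $x_0$ be the point with $a'x_0=c$. Every $x\in\Lambda\cap\mathcal S$ has $|x-x_0|\le r(1+|x|)$. This implies $|x-x_0|\le\frac43r(1+|x_0|)$ and $1+|x|\ge\frac45(1+|x_0|)$. Therefore $\int_{\Lambda\cap\mathcal S}(1+|x|)^{-1}\le4r$.

Put $g(x)=(1+|x|)^4f_j(x)$. By Cauchy--Schwarz and the moment and information bounds, $g$ is integrable and $\int|\nabla g|\le C$. On almost every line, $\operatorname{ess\,sup}_\Lambda g\le\int_\Lambda|\nabla g|$. So $\int_{\Lambda\cap\mathcal S}(1+|x|)^3f_j\le4r\int_\Lambda|\nabla g|$. Integrating over the lines proves (b).
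\end{proof}

The second lemma bounds the cost of changing one summand when other summands provide smoothing.

\begin{lemma}\label{lem:swap}
Let $G_i$ be matrices with $\|G_i-I\|\le1/2$, and write $Y_J=\sum_{i\in J}D_iG_iX_i$.
\begin{enumerate}
\item[(a)] If $vv'\preceq hV_J$, there is a signed measure $\lambda$, of total variation at most $C\sqrt h$, such that $\E\,\partial_v\varphi(Y_J)=\int\varphi\,d\lambda$ for every bounded smooth $\varphi$ with bounded derivatives. Consequently, $|\Pp[Y_J+v\in A]-\Pp[Y_J\in A]|\le C\sqrt h$ for every Borel set $A$.
\item[(b)] Let $q\in\{2,3\}$, and let $J_1,\dots,J_q$ be disjoint sets with $D_jD_j'\preceq hV_{J_l}$ for each $l$. Let $Y=Y_0+\sum_lY_{J_l}$, with $Y_0$ independent of the other terms. Let $X\sim P$ and $\widetilde X\sim Q$ be independent of $Y$, with finite third moments and equal moments of all orders below $q$. Then
\[
\sup_{A\in\cP}\big|\Pp[D_jX+Y\in A]-\Pp[D_j\widetilde X+Y\in A]\big|\le Ch^{q/2}d(P,Q).
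\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The hypothesis means that $v$ is in the range of $V_J$ and $v'V_J^+v\le h$, where $^+$ denotes the pseudoinverse. Set $a_i=G_i^{-1}D_i'V_J^+v$. Then $\sum_{i\in J}D_iG_ia_i=v$ and $\sum_{i\in J}|a_i|^2\le4h$. Integration by parts in each $X_i$ gives
\[
\E\,\partial_v\varphi(Y_J)=-\E\Big[\varphi(Y_J)\sum_{i\in J}a_i'\frac{\nabla f_i}{f_i}(X_i)\Big].
\]
The scores are independent and centered, so the sum has second moment at most $4Lh$. This defines $\lambda$ and bounds its variation. Integrating along the segment from $0$ to $v$ gives the last claim.

(b) Let $g(x)=\E\varphi(D_jx+Y)$. A partial derivative of $g$ is a derivative of $\varphi$ along a column $v$ of $D_j$, and $vv'\preceq D_jD_j'$. For $|\nu|\le q$, apply (a) to a different $Y_{J_l}$ for each of the $|\nu|$ derivatives. Convolving the resulting measures with the distribution of the rest of $Y$ gives
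\[
\partial^\nu g(x)=\int\varphi(D_jx+y)\,\lambda_\nu(dy),
\]
where $\lambda_\nu$ does not depend on $\varphi$ and has variation at most $Ch^{|\nu|/2}$. By Taylor's formula,
\[
\E\varphi(D_jx+Y)=\sum_{|\nu|<q}\frac{x^\nu}{\nu!}\int\varphi\,d\lambda_\nu+\sum_{|\nu|=q}\frac{q\,x^\nu}{\nu!}\int_0^1(1-t)^{q-1}\!\int\varphi(tD_jx+y)\,\lambda_\nu(dy)\,dt .
\]
For each fixed $x$, both sides integrate $\varphi$ against finite signed measures. The identity therefore also holds for $\varphi=\one_A$, at every $x$. Integrate it with respect to $P-Q$. The first sum vanishes because the moments agree. In the second, $\{x:tD_jx+y\in A\}\in\cP$ for each $(t,y)$, so Fubini's theorem gives the bound.
\end{proof}

For any independent $Y$, conditioning on $Y$ shows that the left side in (b) is at most $d(P,Q)$. We call this the trivial bound.

\begin{lemma}\label{lem:conv}
There are weights $w_j\ge0$ with $\sum_jw_j=1$, depending only on the matrices $D_j$, with the following property. For any independent centered $\widetilde X_j\sim Q_j$ with finite third moments,
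\[
\sup_{A\in\cP}\Big|\Pp\Big[\sum_jD_j\widetilde X_j\in A\Big]-\Pp\Big[\sum_jD_jX_j\in A\Big]\Big|\le C\Big(\sum_jw_j\,d(P_j,Q_j)^2\Big)^{1/2}.
\]
The constant does not depend on the number of summands or on the $D_j$.
\end{lemma}
\begin{proof}
Write $\varepsilon_j=d(P_j,Q_j)$, and discard units with $D_j=0$. By restricting to the span of the columns of the $D_j$ and changing coordinates, we may assume $\sum_jD_jD_j'=I$. We will order the units, change the shapes of their distributions with variances held fixed, and then change the variances.

\emph{Step 1: ordering.} Among the columns of all the $D_j$, choose a basis of their span with maximal volume; this is a barycentric spanner in the sense of \citet{AK}. The units owning these columns form block 1. Remove them and repeat, using the span of the remaining columns, to obtain blocks $2,3,\dots$. Each block has at most $K$ units. Let $\ell(j)$ be the block of unit $j$. Let $V_\ell$ be the sum of $D_jD_j'$ over block $\ell$, with $V_\ell=0$ after the last block.

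By Cramer's rule, every column present at stage $\ell$ is a combination of that stage's basis with coefficients in $[-1,1]$. By Cauchy--Schwarz, such a column $v$ satisfies $vv'\preceq KV_\ell$. Hence
\begin{equation}\label{eq:order}
D_jD_j'\preceq KL\,V_\ell\ \text{ if }\ell\le\ell(j),\qquad V_{\ell'}\preceq K^2L\,V_\ell\ \text{ if }\ell\le\ell'.
\end{equation}
Let $V_*=\sum_{\ell\ge4}V_\ell$. Put $h_j=\tr(D_j'V_*^+D_j)$ if $\ell(j)\ge4$, and $h_j=0$ otherwise. Then $\sum_jh_j\le K$, and $D_jD_j'\preceq h_jV_*$ when $\ell(j)\ge4$. We take $w_j$ proportional to
\[
\ell(j)^{-3/2}+h_j+\tr(D_jD_j').
\]
These numbers sum to at most $5K$.

Call $j$ \emph{good} if $\varepsilon_j\le1/(2L^2)$, and \emph{bad} otherwise. In Steps 2 and 3, suppose all units are good. Let $G_j=\V[\widetilde X_j]^{1/2}\V[X_j]^{-1/2}$. The two variances differ by at most $L\varepsilon_j$ in norm, so \eqref{eq:sqrt} gives $\|G_j-I\|\le L^2\varepsilon_j\le1/2$. The distribution $R_j$ of $G_jX_j$ has the same mean and variance as $Q_j$. By Lemma \ref{lem:slab}, both $d(R_j,P_j)$ and $d(R_j,Q_j)$ are at most $C\varepsilon_j$.

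\emph{Step 2: shapes.} Replace $Q_j$ by $R_j$ one unit at a time, in increasing order of $\ell(j)$. For $\ell(j)\le3$, use the trivial bound. When $\ell(j)=\ell\ge4$, all units $i$ in earlier blocks already have distribution $R_i$. Divide those blocks into three groups of at least $\lfloor(\ell-1)/3\rfloor\ge\ell/6$ blocks each. By \eqref{eq:order}, each group $J$ satisfies $D_jD_j'\preceq(6KL/\ell)V_J$. Lemma \ref{lem:swap}(b) with $q=3$ bounds the cost of the replacement by $C\ell^{-3/2}\varepsilon_j$.

\emph{Step 3: variances.} Now replace $R_j$ by $P_j$, in any order. At every stage, each summand has the form $D_iG_iX_i$ or $D_iX_i$, so any of them can provide smoothing. For $l=1,2,3$, let $J_l$ be the union of blocks $l,l+3,l+6,\dots$. By \eqref{eq:order},
\[
V_*=\sum_{i\ge0}(V_{3i+4}+V_{3i+5}+V_{3i+6})\preceq C\sum_{i\ge0}V_{3i+l}=CV_{J_l}.
\]
For $\ell(j)\ge4$, apply Lemma \ref{lem:swap}(b) with $q=2$ to the two sets $J_l$ that do not contain $j$. The cost is at most $Ch_j\varepsilon_j$. For $\ell(j)\le3$, use the trivial bound. The total cost of Steps 2 and 3 is at most
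\[
\Delta_0:=C\sum_j\big(\ell(j)^{-3/2}+h_j\big)\varepsilon_j .
\]

\emph{Step 4: bad units.} In general, define
\[
Y=\sum_{j\text{ good}}D_j\widetilde X_j,\qquad Y^{(1)}=\sum_{j\text{ bad}}D_jX_j,\qquad Y^{(2)}=\sum_{j\text{ bad}}D_j\widetilde X_j,
\]
with all summands independent. Apply Steps 2 and 3 with $Q_j$ replaced by $P_j$ for bad $j$. This shows that $Y+Y^{(1)}$ is within $\Delta_0$ of $\sum_jD_jX_j$ on $\cP$. Because $\varepsilon_j>1/(2L^2)$ for bad units,
\[
\E|Y^{(1)}|^2+\E|Y^{(2)}|^2\le C\sum_{j\text{ bad}}\tr(D_jD_j')(1+\varepsilon_j)\le C\sum_j\tr(D_jD_j')\varepsilon_j^2=:\kappa^2 .
\]
For a unit vector $a$, Lemma \ref{lem:swap}(a) applied to half-spaces shows that $a'\sum_jD_jX_j$ has density at most $C$. Also, $\Pp[|Y^{(1)}|\le2\kappa]\ge3/4$. By independence, for all $c$ and $t\ge0$,
\[
\tfrac34\,\Pp[|a'Y-c|\le t]\le\Pp[|a'(Y+Y^{(1)})-c|\le t+2\kappa]\le C(t+\kappa)+\Delta_0 .
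\]
Adding $Y^{(l)}$ to $Y$ changes membership in $A\in\cP$ only if $Y$ lies within $|Y^{(l)}|$ of one of at most $2K$ hyperplanes. Conditioning on $Y^{(l)}$, this has probability at most $C(\kappa+\Delta_0)$ for $l=1,2$. Thus $Y+Y^{(2)}$ is within $C(\kappa+\Delta_0)$ of $\sum_jD_jX_j$ on $\cP$. By Cauchy--Schwarz, $\kappa+\Delta_0\le C(\sum_jw_j\varepsilon_j^2)^{1/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{p:rate}}\label{app:rate}
\emph{One treated unit.} Let $Q_j$ again be the empirical distribution of the $x_{ij}$, and let $\varepsilon_j=d(P_j,Q_j)$. Define
\[
\Xi_j=d(\widehat P_j,\bar P_j)+\sup_{a,c,\,0\le r\le1}\Big|\int_{\mathcal S(a,c,r)}(1+|x|)^3\,d(\widehat P_j-\bar P_j)\Big| .
\]
Each set $\mathcal S(a,c,r)$ is an intersection of two half-spaces in the variables $(x,|x|)$. These sets and $\cP$ therefore have VC dimension at most $C$, and \eqref{eq:vc} gives $\|\Xi_j\|_p\le Ck^{-1/2}$. Since $\mathcal S(a,0,1)$ is the whole space, $\int(1+|x|)^3d\widehat P_j\le C+\Xi_j$. By \eqref{eq:mz}, $\|u_j\|_{3p}\le Ck^{-1/2}$.

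Work on $\mathcal E$. By \eqref{eq:resid}, $|x_{ij}-\xi_{ij}|\le r_j(1+|\xi_{ij}|)$ with $r_j=C(\rho+u_j)$. Suppose first that $r_j\le1$. Lemma \ref{lem:slab}(b) gives
\[
\int_{\mathcal S(a,c,r_j)}(1+|x|)^3\,d\widehat P_j\le\Xi_j+b+Cr_j .
\]
Averaging Lemma \ref{lem:slab}(a) over the pool then gives $d(Q_j,\widehat P_j)\le C(r_j+b+\Xi_j)$. Also $d(\widehat P_j,P_j)\le\Xi_j+b$. If instead $r_j>1$, then \eqref{eq:resid} gives
\[
\varepsilon_j\le\int(1+|x|)^3\,d(P_j+Q_j)\le C(1+\Xi_j+u_j^3)\le C(r_j+\Xi_j+u_j^3).
\]
In both cases $\varepsilon_j\le C(\rho+b+\Xi_j+u_j+u_j^3)$. Therefore
\begin{equation}\label{eq:eps}
\max_j\|\varepsilon_j\one_{\mathcal E}\|_p\le Cr_N,\qquad\|\one_{\mathcal E^c}\|_p\le2L\|\rho\|_p .
\end{equation}

\emph{All treated units.} Let $\Delta_S=\sup_{A\in\cP}|\Pp_*[S^*\in A]-\Pp[S\in A]|$. Apply Lemma \ref{lem:conv} for each realization of the data. Its weights are nonrandom, so Minkowski's inequality in $L^{p/2}$ gives
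\[
\|\Delta_S\one_{\mathcal E}\|_p^2\le C\sum_jw_j\|\varepsilon_j\one_{\mathcal E}\|_p^2\le Cr_N^2 .
\]
This step requires neither independence of the $\varepsilon_j$ nor a union bound over $j$. As $\Delta_S\le1$, \eqref{eq:eps} yields $\|\Delta_S\|_p\le Cr_N$.

\emph{Controls.} The $U_i$ lie almost surely in the range of $\Omega$. If $\Omega=0$, then $M=M^*=0$ and we are done. Otherwise, work in that range and put $\widetilde U_i=(n\Omega)^{-1/2}U_i$. Then $n^{-1}\sum_i\V[\widetilde U_i]=I$, and Assumption \ref{a:sm}(c) gives $n^{-1}\sum_i\E|\widetilde U_i|^{2p}\le C$.

By \citet{Bentkus}, a sum of independent centered vectors $X_i\in\R^l$ with total variance $I$ is within $c\,l^{1/4}\sum_i\E|X_i|^3$ of $N(0,I)$ on convex sets. Hence $M$ is within $Cn^{-1/2}$ of $N(0,\Omega)$ on convex sets.

Next, let $\chi=\|\Omega^{-1/2}\widehat\Omega\Omega^{-1/2}-I\|$. The matrix $\Omega^{-1/2}\widehat\Omega\Omega^{-1/2}$ is the sample variance of the $\widetilde U_i$, so \eqref{eq:mz} gives $\|\chi\|_p\le Cn^{-1/2}$. The total variation distance between $N(0,\widehat\Omega)$ and $N(0,\Omega)$ is at most $C\chi$. This follows from Pinsker's inequality if $\chi\le1/2$, and is trivial otherwise.

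Starting from \eqref{eq:dec}, replace $M$ by $N(0,\Omega)$, then $S$ by $S^*$, and then $\Omega$ by $\widehat\Omega$. Conditioning each time on the other summand gives $\Delta\le Cn^{-1/2}+\Delta_S+C\chi$. Since $k\le n$, the proof is complete. \qed

\subsection{Proof of Proposition \ref{p:low}}\label{app:low}
Let $v_0=1$. In case (i), put $\delta=n^{-1/2}$ and $v_1=1+\delta$. In case (ii), put $h=n^{-1/(2\beta+m)}$, $\delta=h^\beta$ and $v_1(z)=1+(\delta-|z|^\beta)_+$. Both $v_0$ and $v_1$ belong to $\mathcal V$. In case (ii), at most $nh^m$ controls have $|Z_i|<h$. Thus $\sum_{i\in\cN}(v_1(Z_i)-1)^2\le1$ in both cases.

Under hypothesis 1, let $v=v_1$ and let all effects be zero. Under hypothesis 0, let $v=v_0$ and give the effects independent $N(0,\delta)$ priors. Averaging over this prior cannot exceed the worst-case risk, and the distribution of $e$ does not depend on the effects. Treated outcomes are iid $N(0,1+\delta)$ under both hypotheses. So the Kullback--Leibler divergence between the data densities $\pi_1$ and $\pi_0$ is
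\[
\mathrm{KL}=\frac12\sum_{i\in\cN}\{v_1(Z_i)-1-\log v_1(Z_i)\}\le\frac14 .
\]
By \citet[Lemma 2.6]{Tsybakov}, $\int\min(\pi_0,\pi_1)\ge\frac12\exp(-\mathrm{KL})\ge\frac13$.

Under hypothesis 0, $e\sim N(0,1/N_1+1/n)$. Under hypothesis 1, it is centered normal with variance larger by a factor of at least $1+\delta/2$; in case (ii) this uses $N_1\le n$. The two distribution functions are therefore at uniform distance at least $\Phi(1)-\Phi((1+\delta/2)^{-1/2})\ge c\delta$. By the triangle inequality, the two risks of any estimator sum to at least $c\delta\int\min(\pi_0,\pi_1)\ge c\delta/3$. \qed

\subsection{Proof of Corollary \ref{c:band}}\label{app:band}
Let $\mu$ be the distribution of $e$. Under either set of conditions, its marginals have no atoms. Coverage is the event $e\in\widehat R$, where $\widehat R=\{x:|x_s|\le\widehat\iota_s\widehat q\text{ for all }s\}$. Applying the definition of $\Delta$ at $\widehat q$, and at thresholds increasing to $\widehat q$, gives
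\begin{equation}\label{eq:content}
|\mu(\widehat R)-(1-\tau)|\le\Delta .
\end{equation}
It remains to handle the dependence between $\widehat R$ and $e$.

Let $\zeta=\max_s|\widehat\iota_s/\iota_s-1|$, with $\iota_s=1$ for the constant-width band and $\iota_s=\sigma_s$ for the studentized band. Let $\mathcal T=\max_s|e_s|/\iota_s$, and let $G$ be its distribution function, which is continuous. For $z\le1/2$, put
\[
\psi(z)=\sum_s\sup_{t>0}\Pp[t(1-z)<|e_s|\le t(1+z)],
\]
and put $\psi(z)=1$ otherwise. Write $\Gamma=\Delta+\psi(\zeta)$.

If $\zeta\le1/2$, then $\widehat R$ lies between the rectangles with half-widths $\iota_s\widehat q(1\pm\zeta)$. By \eqref{eq:content}, both numbers $G(\widehat q(1\pm\zeta))$ are within $\Gamma$ of $1-\tau$. Thus
\[
\{G(\mathcal T)<1-\tau-\Gamma\}\subseteq\{e\in\widehat R\}\subseteq\{G(\mathcal T)\le1-\tau+\Gamma\}.
\]
These inclusions hold trivially if $\zeta>1/2$. As $G(\mathcal T)$ is uniform, for every $t>0$,
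\begin{equation}\label{eq:cover}
\big|\Pp[\bar\alpha\in\mathcal C]-(1-\tau)\big|\le t+\Pp[\Gamma>t].
\end{equation}

(i) By Appendix \ref{app:cons}, the variables $e_s/\sigma_s$ are tight and their subsequential limits have no atoms. Hence $\psi(z_n)\to0$ whenever $z_n\to0$. Thus $\Gamma\to_p0$, and \eqref{eq:cover} gives the result.

(ii) We first bound $\psi$. Replace $M_s$ by $N(0,\Omega_{ss})$, at a cost of $Cn^{-1/2}$, and let $f$ be the density of the resulting version of $e_s/\sigma_s$. Each nonzero term $d_{js}'\xi_{jj}$ has Fisher information at most $L/|d_{js}|^2$. Reciprocal Fisher information is superadditive over independent summands \citep{Stam}. So $f$ has mean zero, unit variance and Fisher information at most $C$. Consequently,
\[
\sup_x|x|f(x)\le1+\int|x|\,|f'(x)|\,dx\le C .
\]
Integrating this bound gives $\psi(z)\le C(\min\{z,1\}+n^{-1/2})$.

For the constant-width band, $\zeta=0$. For the studentized band,
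\[
\min\{\zeta,1\}\le\max_s\Big|\frac{\widehat\sigma_s^2}{\sigma_s^2}-1\Big|\le\chi+L\sum_s\sum_j\frac{|d_{js}|^2}{\sigma_s^2}\,\varepsilon_j ,
\]
and $\sum_j|d_{js}|^2\le L\sigma_s^2$. Together with \eqref{eq:eps} and Proposition \ref{p:rate}, this gives $\|\Gamma\|_p\le Cr_N$. Markov's inequality in \eqref{eq:cover}, with $t=r_N^{p/(p+1)}$, proves the first bound.

For the second, $S$ is independent of $(\widehat R,M)$. Let $M^\circ$ be a copy of $M$ independent of the data, so that $\Pp[S-M^\circ\in\widehat R]=\E\mu(\widehat R)$. The vector $M-M^\circ$ lies in the range of $V$. Conditioning on $(\widehat R,M,M^\circ)$ and using Lemma \ref{lem:swap}(a) and \eqref{eq:omega},
\[
\big|\Pp[S-M\in\widehat R]-\E\mu(\widehat R)\big|\le C\,\E\big[\{(M-M^\circ)'V^+(M-M^\circ)\}^{1/2}\big]\le C\sqrt{N_1/n}.
\]
Combining this with \eqref{eq:content} and $\E\Delta\le Cr_N$ completes the proof. \qed

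\end{document}
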